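# Almost-Polynomial NP-Hardness of Approximating Resource Reuse over Paths in Planar DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

A reducer removes a data race without serializing the racing updates, but it consumes extra space. Das et al. (SPAA 2019) let this space travel along the paths of a dependency DAG, which led them to a general resource-time tradeoff problem with reuse over paths. They proved that it is NP-hard to beat the ratio $3/2$ for the resource needed to meet a deadline, or the ratio $2$ for the makespan under a budget.

We show that, with general duration functions, both problems are NP-hard to approximate within $n^{1/(\log\log n)^c}$, even when the DAG is a square grid. Here $n$ is the number of jobs, $c$ is a constant, and the deadline or budget must be met exactly. For the minimum-resource problem, the same bound holds with recursive binary and $k$-way reducers, on planar DAGs of in-degree at most six.

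The construction also gives an exact threshold. For every fixed $K\ge2$, if $K$ paths cover all jobs that can use resources, then the best polynomial-time ratio for the minimum-resource problem is exactly $K$ unless P = NP. This already holds on planar DAGs. Finally, we give a $2\sqrt n$-approximation for both problems on all DAGs, and we show that, with general duration functions, weak NP-hardness begins at treewidth two.

## 1 Introduction

When many threads update one memory cell, a lock keeps the result correct but makes the updates run one at a time. If the update operation is associative and commutative, a reducer can collect partial results in scratch cells and combine them afterwards. A program with limited scratch space must then decide where to build reducers.

Das et al. [1] model such a program by a DAG of memory cells. Each unit of space follows one source-to-sink path and may serve every cell on it, so no global memory manager is needed. Replacing cells by jobs with arbitrary non-increasing duration functions gives the *discrete resource-time tradeoff problem with resource reuse over paths*.

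For general duration functions, their approximation algorithm relaxes both the budget and the deadline. For reducers, they approximate the makespan within a constant factor, but they give neither a ratio nor an inapproximability factor for the space needed to meet a deadline. Their lower bounds leave the following question open.

**Question 1.1.** *If one constraint must be met exactly, can the other quantity be approximated within a constant factor?*

They also solve series-parallel DAGs in pseudo-polynomial time and prove weak NP-hardness at treewidth at most 15. A natural next class is that of planar DAGs, such as the grid of a two-dimensional dynamic program.

**Question 1.2.** *How far beyond series-parallel DAGs does the problem remain tractable?*

We answer Question 1.1 negatively, assuming P ≠ NP, even for planar DAGs. For Question 1.2, we show that outerplanar DAGs are already hard. Table 1 lists the approximation bounds. Throughout,

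$$\rho(n)=n^{1/(\log\log n)^c}$$

for a suitable absolute constant $c$. The *resource width* $w$ is the largest size of an antichain of jobs with non-constant duration functions. The *time depth* $h$ is the largest size of a chain of jobs that each have a finite positive duration among their options.

| Objective | Duration function | Hardness factor in [1] | Our hard DAGs | Our NP-hardness | Our ratio on all DAGs |
|---|---|---|---|---|---|
| Resource | general | $3/2$ | grids | $\rho(n)$; any ratio below $w$ | $\min\{w,2\sqrt n\}$ |
| Resource | binary or $k$-way | none | planar, in-degree $\le6$ | $\rho(n)$; any ratio below $w$ | $\min\{w,2\sqrt n\}$ |
| Makespan | general | $2$ | grids | $\rho(n)$; any ratio below $h$ | $\min\{h,2\sqrt n\}$ |

*Table 1. The bounds in $w$ and $h$ hold for every fixed value at least 2. The lower bound in $h$ uses jobs that cannot run without resource. All other lower bounds hold with finite durations.*

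In our minimum-resource grids, $K$ units suffice to expedite every job. It is NP-hard to meet the deadline with even one unit fewer, although we are promised that a single unit is enough. Reuse is the cause of this hardness. If a unit could serve only one job, the same instances would be minimum cut problems.

The obstacle to a planar reduction is that timing information and resource units must cross one another. We encode the constraints of a formula by parallel lanes that never cross. We then test their consistency by placing expeditable jobs between adjacent lanes. Consistent choices put these jobs on one path, while sufficiently inconsistent choices put many of them in an antichain.

### Related Work

The closest work is [1]. We know of no published improvement of its factors $3/2$ and $2$.

Without reuse, the problem is the discrete time-cost tradeoff problem, for which Skutella [13] gave approximation algorithms. Under the Unique Games Conjecture, Svensson [15] excluded every constant ratio for its deadline version. At depth $d$, Daboul, Held and Vygen [5] gave ratio $d/2$ and, under the same conjecture, a lower bound of $(d+2)/4$. For jobs with fixed demands on a global resource pool, Das and Sun [6] excluded constant ratios unless P = NP. These results do not concern reuse over paths.

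Planar instances resemble floorplan sizing, with time and resource acting as width and height. Stockmeyer [14] proved that orienting the cells of a floorplan optimally is strongly NP-hard, and he solved the slicing case. Partitioning a permutation into the fewest monotone subsequences is NP-hard [16] and has a $1.71$-approximation [11]. The appendix shows that this problem has no constant ratio, unless P = NP, once the number of decreasing subsequences is prescribed.

Our starting point is the PCP of Dinur, Harsha and Kindler [8]. Passing from low soundness to the absence of short lists of labels is standard; see [9], and [2] for a combinatorial version. Repeating a construction until a monotone state stabilizes is a device familiar from [12]. The duality in Section 4.2 uses the conjugate orders of Dushnik and Miller [10].

## 2 Preliminaries, Problem Formulation

An instance is a DAG with one source, one sink and $n$ vertices, called jobs. Each job $v$ has a nonempty list of *resource-time tuples* $\langle r,t\rangle$ of nonnegative integers. Its duration $t_v(r)$ is the least time among its tuples that need at most $r$ units. If there is no such tuple, the duration is $\infty$, as in the appendix of [1].

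A *routing* of value $B$ is an integral source-to-sink flow of value $B$. If $f(v)$ units pass through $v$, then $v$ takes time $t_v(f(v))$. The *makespan* is the largest total duration of a path. An instance is *$(B,T)$-feasible* if some routing of value at most $B$ has makespan at most $T$.

**Minimum-Resource Problem.** Given $T$, find a routing of least value with makespan at most $T$.

**Minimum-Makespan Problem.** Given $B$, find a routing of value at most $B$ with least makespan.

**Reducers.** In a *race DAG*, a job of in-degree $d$ takes time $d$ without a reducer. A $k$-way reducer, $k\ge2$, uses $k$ units and takes time $\lceil d/k\rceil+k$. A recursive binary reducer of height $i\ge1$ uses $2^i$ units and takes time $\lceil d/2^i\rceil+i+1$. The reducer type is fixed, and each job takes its fastest affordable option.

**Grids.** A *grid DAG* has the integer points of a square as its jobs, which we call cells. Its arcs go from $(x,y)$ to $(x+1,y)$ and to $(x,y+1)$.

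Chains and antichains always refer to reachability. In a grid, this is the coordinatewise order.

**Lemma 2.1.** *An instance is $(B,T)$-feasible if and only if one can choose a tuple for each job so that every antichain has total resource at most $B$ and every chain has total time at most $T$.*

*Proof.* Every chain lies on a source-to-sink path. By the weighted form of Dilworth's theorem [7], given demands can be met by $B$ paths exactly when every antichain has total demand at most $B$. ∎

Maximum-weight chains, maximum-weight antichains and least routings that meet given demands can all be computed in polynomial time.

## 3 Approximation Algorithms

These algorithms apply to every DAG with a finite optimum. They limit how large a lower bound can be.

### 3.1 Bounded Width or Depth

**Theorem 3.1.** *For $w,h\ge1$, the minimum-resource problem has a $w$-approximation and the minimum-makespan problem has an $h$-approximation.*

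*Proof.* Cover the jobs of non-constant duration by $w$ paths, and send $b$ units along each. No job receives more than OPT units in an optimal routing, so $b=\mathrm{OPT}$ meets the deadline. Binary search finds the least $b$ that does.

For the makespan, find the least $\theta$ such that the budget suffices to give every job duration at most $\theta$. Then $\theta\le\mathrm{OPT}$. In the resulting routing, each path has at most $h$ jobs of positive duration, so the makespan is at most $h\theta$. ∎

### 3.2 General DAGs

We combine threshold rounding of a covering LP, as in [5], with the round-or-cut method of [3].

**Theorem 3.2.** *Both problems have a polynomial-time $2\sqrt n$-approximation.*

*Proof.* We use Lemma 2.1. Call the tuple entry being minimized its *cost*, and the other entry its *load*. For minimum resource, the *cost sets* are the antichains and the *load sets* are the chains. For minimum makespan, the roles are exchanged. A cost set and a load set share at most one job.

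Let $k=\lfloor\sqrt n\rfloor$. While some load set contains more than $k$ unmarked jobs, mark those jobs. This happens at most $k$ times. Let $U$ be the set of marked jobs. Every cost set has at most $k$ jobs in $U$, and every load set has at most $k$ jobs outside $U$.

Fix an integer guess $C$. Discard dominated tuples and tuples of cost above $C$, and reject $C$ if a job has none left. List the remaining costs of $v$ as $c_{v,1}<\dots<c_{v,l_v}$, so that the loads decrease. Give each job in $U$ its last tuple. For $v\notin U$, introduce a variable $x_v\ge c_{v,1}$, and impose

$$\sum_{v\in A\setminus U}x_v\le C, \tag{1}$$

$$\sum_{v\in E\setminus U,\ i_v<l_v}\frac{x_v}{c_{v,i_v+1}}\ge1. \tag{2}$$

Constraint (1) ranges over all cost sets $A$. Constraint (2) ranges over all index choices $(i_v)_{v\notin U}$ and all load sets $E$ that this choice overloads.

If $C\ge\mathrm{OPT}$, the costs of an optimal solution satisfy these constraints. For (2), that solution does not overload $E$ and has no smaller loads on $U$. It therefore uses an index above $i_v$ for some $v\in E\setminus U$.

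Run the ellipsoid method. When a query point satisfies (1) and the lower bounds, let $i_v$ be the largest index with $c_{v,i_v}\le kx_v$.

- If this choice overloads some $E$, the corresponding sum in (2) has at most $k$ terms, each below $1/k$. This gives a violated constraint.
- Otherwise, output the choice. Each cost set pays at most $kC$ inside $U$ and at most $kC$ outside it.

So in polynomial time we either obtain cost at most $2kC$ or learn that $C<\mathrm{OPT}$. Binary search on $C$ completes the proof. ∎

### 3.3 Series-Parallel Graphs

For comparison with Section 4.4, we note that Stockmeyer's merging method [14] makes the series-parallel recurrence of [1] polynomial. Store the optimal makespan as a step function of the budget. In a series composition, every breakpoint is a breakpoint of a child. In a parallel composition, every value is a value of a child, and the budgets needed to reach that value add. In both cases the number of steps is at most the sum for the two children.

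## 4 NP-Hardness

Section 4.1 gives the main construction. Sections 4.2 and 4.3 transfer it to the makespan objective and to reducers. Section 4.4 treats bounded treewidth.

### 4.1 Minimum Resource on Grids

**Theorem 4.1.** *Consider the minimum-resource problem on grid DAGs with finite durations and all tuple entries in $\{0,1\}$.*

*(a) For every fixed $K\ge2$, it is NP-hard to distinguish $\mathrm{OPT}\le1$ from $\mathrm{OPT}=K$ on instances of resource width at most $K$.*

*(b) The problem is NP-hard to approximate within $\rho(n)$.*

We reduce from 3SAT, using the following consequence of [8, Theorem 5.1].

**Theorem 4.2 (Dinur, Harsha and Kindler).** *There is a constant $c_0$ such that 3SAT formulas of size $\nu$ have a polynomial-time verifier with the following properties.*

- *It uses $O(\log\nu)$ random bits and makes $q=O(\log\log\nu)$ nonadaptive queries to a proof whose symbols have $O(\log\nu)$ bits.*
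- *For each random string, the first answer of an accepting view determines the other answers.*
- *A satisfiable formula has a proof that is always accepted.*
- *For an unsatisfiable formula, every proof is accepted with probability at most $\delta=\nu^{-1/(\log\log\nu)^{c_0}}$.*

**Tables and colorings.** A *table system* consists of nonempty lists of *rows*, called tables, together with *colorings* $\chi_0,\dots,\chi_{W-1}$. The rows are ordered table by table. Each coloring gives colors in $\{1,\dots,K\}$ to some of the rows. A *selection* picks one row from each table.

- A selection is *consistent* if, in every coloring, all selected rows that are colored have the same color.
- A selection is *descending* if, in some coloring, there are selected rows $i_1<\dots<i_K$ with colors $K,K-1,\dots,1$.

**Lemma 4.3.** *Let $\varphi$ be a 3SAT formula of sufficiently large size $\nu$, and let*

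$$2\le K\le\nu^{1/(\log\log\nu)^{c_0+2}}.$$

*In time polynomial in $\nu$ one can build a table system with the following properties. If $\varphi$ is satisfiable, some selection is consistent. Otherwise, every selection is descending.*

*Proof.* Make one table for each random string of the verifier. Its rows are the accepted assignments to the queried positions. They can be listed in polynomial time by trying every first answer. If some table is empty, then $\varphi$ is unsatisfiable, and we instead output $K$ one-row tables colored $K,\dots,1$.

Identify the symbols with distinct residues modulo a prime $p\ge K$ of polynomial magnitude. For every queried position $u$ and all $\alpha,\beta\in\{0,\dots,p-1\}$, create one coloring. It colors exactly the rows that assign a symbol to $u$. A row that assigns $\sigma$ gets the Carter–Wegman hash value [4]

$$1+\big(((\alpha\sigma+\beta)\bmod p)\bmod K\big).$$

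If $\varphi$ is satisfiable, the rows that agree with an always-accepted proof form a consistent selection.

Suppose $\varphi$ is unsatisfiable, and fix a selection. Let $\Lambda_u$ be the set of symbols that the selected rows assign to $u$. Suppose every $\Lambda_u$ had fewer than $4K^3$ elements. Drawing each proof symbol independently and uniformly from $\Lambda_u$ would give acceptance probability at least

$$(4K^3)^{-q}\ \ge\ K^{-5q}\ >\ \delta,$$

which is impossible. Hence there are $4K^3$ selected rows that assign distinct symbols to one position $u$.

Split these rows, in order, into $K$ groups of $4K^2$. Choose $\alpha,\beta$ uniformly at random. The colors of these rows are pairwise independent. Each color has some probability $\mu\ge\lfloor p/K\rfloor/p\ge1/(2K)$. By Chebyshev's inequality, group $g$ misses color $K+1-g$ with probability at most

$$\frac1{4K^2\mu}\le\frac1{2K}.$$

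By a union bound, some coloring gives every group a row of its required color. The selection is therefore descending. ∎

**Mazes.** A *maze* is a grid DAG with three kinds of cells.

| Cell | Tuples |
|---|---|
| wall | $\langle0,0\rangle$ |
| open | $\langle0,1\rangle$ |
| gate | $\langle0,1\rangle,\ \langle1,0\rangle$ |

Resources may flow through all cells, including walls. Every source-to-sink path has the same number $L$ of cells, and we set the deadline to $L-1$.

Call a set of gates *blocking* if it meets every wall-free source-to-sink path. A routing meets the deadline exactly when the gates that receive resource form a blocking set. We now build a maze from a table system.

**Lane gadget.** Give each table one more lane than it has rows. Number the lanes $0,\dots,N-1$, table by table, and let table $e$ own lanes $a_e,\dots,b_e$. Number its rows $a_e,\dots,b_e-1$. Row $i$ will lie between lanes $i$ and $i+1$.

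Put $S=2N+K$ and $J=NW$, and use the grid $\{-2N,\dots,JS+2N\}^2$. The *level* of $(x,y)$ is $x+y$.

Let $\Gamma$ be the staircase from $(0,0)$ to $(JS,JS)$ with stages $j=0,\dots,J-1$. Stage $j$ starts at $(jS,jS)$, takes $S$ steps up, and then takes $S$ steps right. The staircase has one cell on each level from $0$ to $2JS$. The *offset* of a cell on one of these levels is its $x$-coordinate minus that of the staircase cell on the same level.

*Lane $i$* consists of the cells of offset $2i$. It is the path $\Gamma+(2i,-2i)$.

An arc changes the offset by at most one. Call the levels from $2jS$ to $2jS+S$ the *ascent* of stage $j$. There the offset equals $x-jS$, so no arc within an ascent decreases it.

**Coloring gadget.** Stage $j$ uses the coloring $\chi_{j\bmod W}$. If it gives row $i$ the color $\kappa$, place a gate at

$$G(j,i)=(jS+2i+1,\ \ jS+\kappa).$$

Since $0\le i\le N-2$, the level of this gate lies between $2jS+2$ and $2jS+S-3$. So the gate and its neighbors lie in the ascent of stage $j$. The gate has offset $2i+1$. Its left neighbor is on lane $i$, and its right neighbor is on lane $i+1$.

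Both coordinates of $G(j,i)$ lie strictly between $jS$ and $(j+1)S$. Hence every gate of an earlier stage precedes every gate of a later stage.

```
 color 2    o G o . o . o . o G o
 color 1    o . o G o . o G o . o
 lane       0   1   2   3   4   5
```

*Figure 1. Part of one stage for two tables, with rows $\{0,1\}$ and $\{3,4\}$. Open cells are `o`, gates are `G`, and walls are dots. One unit can serve the gates of rows 0 and 4. The gates of rows 0 and 3 form an antichain.*

**Open cells.** The following cells are open:

- all cells of level below $0$ or above $2JS$;
- all lane cells of level strictly between $0$ and $2JS$;
- for each table $e$, the first cell of lane $a_e$ and the last cell of lane $b_e$.

Every remaining cell that is not a gate is a wall. The maze has polynomial size.

**Lemma 4.4.** *The set of all gates is blocking and is a union of $K$ chains. If some selection is consistent, then some chain of gates is blocking. If every selection is descending, then every blocking set contains an antichain of size $K$.*

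*Proof.* We first show that every wall-free source-to-sink path visits, for some table, a gate of each of its rows.

Such a path has offset $2a_e$ on level $0$ and offset $2b_{e'}$ on level $2JS$, for some tables $e,e'$. Any arc of the path that changes the offset has an endpoint of odd offset. That endpoint is not a wall, so it is a gate. The arc thus lies in an ascent, and it increases the offset by one.

It follows that $e'\ge e$ and that the path visits every offset from $2a_e$ to $2b_e$. In particular, it visits a gate of every row of table $e$.

Consequently, for any selection, the set of all gates of selected rows is blocking. So is the set of all gates. Gates of one color in one stage share a $y$-coordinate. Since the stages are ordered, all gates of one color form a chain.

**Forward direction.** Take a consistent selection. In each stage, the gates of selected rows have the same color, so they form a chain. Their union over all stages is a chain, and we have just seen that it is blocking.

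**Backward direction.** Let $F$ be a blocking set. For each table $e$, define a walker that starts at the first cell of lane $a_e$ and proceeds stage by stage.

Suppose the walker begins stage $j$ on lane $i$. If $i<b_e$, the gate $G(j,i)$ exists, and $G(j,i)\notin F$, then the walker passes through that gate and finishes the stage on lane $i+1$. Otherwise it stays on lane $i$.

No walker reaches its last lane $b_e$. If one did, its walk would extend to a wall-free source-to-sink path avoiding $F$. So the lane number of each walker is always the number of a row of its table.

Group the stages into $N$ consecutive rounds of $W$ stages each. Every round uses every coloring. Each row is crossed at most once, so the walkers make fewer than $N$ lane changes in total. Hence there is a round in which no walker changes lanes.

The walkers' lane numbers in this round form a selection. Every gate of a selected row in this round belongs to $F$, since its walker would otherwise have moved.

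This selection is descending. So in some stage $j$ of the round, selected rows $i_1<\dots<i_K$ have colors $K,\dots,1$. The gates $G(j,i_1),\dots,G(j,i_K)$ belong to $F$. Their $x$-coordinates strictly increase and their $y$-coordinates strictly decrease, so they form an antichain. ∎

*Proof of Theorem 4.1.* Combine Lemmas 4.3 and 4.4. The maze has resource width at most $K$, and $K$ units always meet the deadline. If $\varphi$ is satisfiable, one unit suffices. Otherwise, every feasible routing visits all cells of an antichain of size $K$, so it has value at least $K$. This proves (a).

For (b), take the largest $K$ allowed by Lemma 4.3 and put $c=c_0+3$. Since $K\le n\le\nu^{O(1)}$, we have

$$\log\rho(n)=O\!\left(\frac{\log\nu}{(\log\log\nu)^{c_0+3}}\right)=o(\log K).$$

Thus $\rho(n)<K$ for large $\nu$. ∎

This calculation is unaffected by a further polynomial increase in $n$. We use it again in the next two subsections.

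### 4.2 Minimum Makespan on Grids

**Theorem 4.5.** *Consider the minimum-makespan problem on grid DAGs with general duration functions.*

*(a) If infinite durations are allowed, then for every fixed $K\ge2$ it is NP-hard to distinguish $\mathrm{OPT}\le1$ from $\mathrm{OPT}=K$ on instances of time depth at most $K$.*

*(b) The problem is NP-hard to approximate within $\rho(n)$, even with finite, polynomially bounded durations.*

The proof exchanges time and resource.

**Lemma 4.6.** *From a grid instance $D$ with $n$ cells one can build a grid instance $D^*$ with $n^2$ cells such that $D$ is $(B,T)$-feasible if and only if $D^*$ is $(T,B)$-feasible.*

*Proof.* Let $\pi_1(v)$ be the rank of cell $v$ in lexicographic order by $(x,y)$. Let $\pi_2(v)$ be its rank in lexicographic order by $(y,x)$. Two distinct cells are comparable exactly when these two orders agree on them.

In the grid $\{1,\dots,n\}^2$, put

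$$v^*=(n+1-\pi_1(v),\ \pi_2(v)).$$

Then distinct cells $u,v$ are comparable exactly when $u^*,v^*$ are incomparable. Give $v^*$ the tuple $\langle t,r\rangle$ for each tuple $\langle r,t\rangle$ of $v$. Give all other cells the single tuple $\langle0,0\rangle$. The two conditions of Lemma 2.1 are now exchanged. ∎

*Proof of Theorem 4.5.* Apply Lemma 4.6 to the maze, and set the budget to $L-1$. The optimal makespan equals the optimal resource value of the maze. It is at most $1$ if $\varphi$ is satisfiable and equals $K$ otherwise.

Only images of gates have a finite positive duration. A chain of these images comes from an antichain of gates, so it has at most $K$ members. This proves (a).

For (b), add the tuple $\langle0,K\rangle$ to the image of every open cell. All durations become finite. A solution of makespan below $K$ cannot use the new tuples, so the gap persists. Choose $K$ as in Theorem 4.1(b). ∎

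### 4.3 Recursive Binary Splitting and $k$-Way Splitting

In a race DAG, the in-degrees determine all duration functions. The minimum-resource problem remains just as hard.

**Theorem 4.7.** *For either type of reducer, consider the minimum-resource problem on planar race DAGs of in-degree at most six.*

*(a) For every fixed $K\ge2$, it is NP-hard to distinguish $\mathrm{OPT}\le2$ from $\mathrm{OPT}=2K$ on instances of resource width at most $K$.*

*(b) The problem is NP-hard to approximate within $\rho(n)$.*

*Proof.* The formulas of Section 2 give two facts for both reducer types. A job of in-degree at most two cannot be expedited. A job of in-degree six takes time $6$ with fewer than two units, and time $5$ otherwise.

Replace each maze cell by a gadget whose first node receives the cell's incoming arcs and whose last node emits its outgoing arcs. Let $d\le2$ be the in-degree of the cell.

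- A wall becomes a first node followed by a path of $8-d$ nodes. It takes time $8$.
- An open cell becomes a first node followed by a path of $9-d$ nodes. It takes time $9$.
- A gate has $d=2$. It becomes a first node that feeds six parallel nodes, all of which feed one last node. This is the composite node of [1]. It takes time $2+1+6=9$, or time $8$ if at least two units pass through it.

The incoming arcs of a grid cell are consecutive around it, and so are its outgoing arcs. The replacements therefore preserve planarity. Only the last nodes of gate gadgets have non-constant duration, so the resource width is at most $K$.

Set the deadline to $9L-1$. It is met exactly when the gates that receive at least two units form a blocking set. By Lemma 4.4, $2K$ units always suffice, and two units suffice if $\varphi$ is satisfiable. Otherwise, $K$ pairwise incomparable gadgets must each receive two units, so $2K$ units are necessary. Both parts now follow as in Theorem 4.1. ∎

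By Theorem 3.1, the factor $K$ in part (a) of Theorems 4.1, 4.5 and 4.7 is exactly optimal.

### 4.4 Underlying Graphs of Treewidth Two

A DAG of treewidth one with a single source and a single sink is a path, where both problems are trivial. The next theorem therefore lowers the treewidth bound of [1] from 15 to the least possible value. We keep their idea of representing the two sides of a Partition instance by two paths.

**Theorem 4.8.** *With general duration functions, deciding $(1,T)$-feasibility is weakly NP-hard on outerplanar DAGs, which have treewidth at most two. On these DAGs, the minimum-resource problem is NP-hard to approximate within any factor below $2$.*

*Proof.* Take a Partition instance $s_1,\dots,s_m$ with sum $2H$. Create jobs $u_i$ and $v_i$, each with tuples $\langle0,s_i\rangle$ and $\langle1,0\rangle$. A source of duration zero feeds $u_1$ and $v_1$. Both $u_m$ and $v_m$ feed a sink of duration zero. For $i<m$, add the paths

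$$u_i\to p_i\to u_{i+1},\qquad v_i\to q_i\to z_i\to q_i'\to v_{i+1},$$

and the two *rungs* $u_i\to z_i$ and $z_i\to u_{i+1}$. The jobs $p_i,q_i,z_i,q_i'$ have constant durations $2H,H,0,H$, respectively.

Without the rungs, the DAG consists of two rails that together form an undirected cycle. The rungs are noncrossing chords of this cycle, so the graph is outerplanar.

Set $T=2H(m-1)+H$. A path that uses a rung spends at most $2H(m-1)-H$ on constant jobs and at most $2H$ on the others. It always meets the deadline, so only the two rails matter.

A single unit visits exactly one of $u_i,v_i$ for each $i$, and the rungs allow every such pattern. Suppose it visits $u_i$ exactly for $i\in I$. The rails then take times

$$2H(m-1)+\sum_{i\notin I}s_i\qquad\text{and}\qquad 2H(m-1)+\sum_{i\in I}s_i.$$

Both are at most $T$ exactly when $I$ solves the Partition instance. Two units, one per rail, always suffice. ∎

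## 5 Conclusion

With general duration functions and one exact constraint, reuse over paths is NP-hard to approximate within an almost-polynomial factor, even on grids. Minimizing reducer space under a deadline is equally hard on planar race DAGs. For fixed resource width or time depth, the simple algorithms of Theorem 3.1 are optimal in the settings of Table 1 unless P = NP.

As a function of $n$, a gap remains between $\rho(n)$ and $2\sqrt n$. Under the sliding scale conjecture [8, Conjecture 1.3], the proof of Lemma 4.3 allows $K=\nu^{\Omega(1)}$, and the factor $\rho(n)$ becomes $n^{\Omega(1)}$. Our reductions give no lower bound when both constraints may be relaxed by constant factors.

## References

1. R. Das, S.-Y. Tsai, S. Duppala, J. Lynch, E. M. Arkin, R. Chowdhury, J. S. B. Mitchell, S. Skiena. Data races and the discrete resource-time tradeoff problem with resource reuse over paths. SPAA 2019. arXiv:1904.09283.
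2. L. Barto, M. Kozik. Combinatorial gap theorem and reductions between promise CSPs. SODA 2022.
3. R. D. Carr, L. K. Fleischer, V. J. Leung, C. A. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. SODA 2000.
4. J. L. Carter, M. N. Wegman. Universal classes of hash functions. *J. Comput. Syst. Sci.* 18, 1979.
5. S. Daboul, S. Held, J. Vygen. Approximating the discrete time-cost tradeoff problem with bounded depth. arXiv:2011.02446, 2020.
6. R. Das, H. Sun. Almost tight approximation hardness and online algorithms for resource scheduling. arXiv:2509.01086, 2025.
7. R. P. Dilworth. A decomposition theorem for partially ordered sets. *Ann. of Math.* 51, 1950.
8. I. Dinur, P. Harsha, G. Kindler. Polynomially low error PCPs with polyloglog $n$ queries via modular composition. STOC 2015. arXiv:1505.06362.
9. I. Dinur, S. Safra. On the hardness of approximating label-cover. *Inf. Process. Lett.* 89, 2004.
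10. B. Dushnik, E. W. Miller. Partially ordered sets. *Amer. J. Math.* 63, 1941.
11. F. V. Fomin, D. Kratsch, J.-C. Novelli. Approximating minimum cocolorings. *Inf. Process. Lett.* 84, 2002.
12. D. Lokshtanov, D. Marx, S. Saurabh. Known algorithms on graphs of bounded treewidth are probably optimal. SODA 2011.
13. M. Skutella. Approximation algorithms for the discrete time-cost tradeoff problem. *Math. Oper. Res.* 23, 1998.
14. L. Stockmeyer. Optimal orientations of cells in slicing floorplan designs. *Information and Control* 57, 1983.
15. O. Svensson. Hardness of vertex deletion and project scheduling. *Theory of Computing* 9, 2013.
16. K. Wagner. Monotonic coverings of finite sets. *Elektron. Informationsverarb. Kybernet.* 20, 1984.

## Appendix: A Consequence for Permutations

**Theorem A.1.** *Given a permutation of length $n$ and an integer $T$, consider the least $B$ such that the permutation splits into $B$ increasing and $T$ decreasing subsequences, some of which may be empty. It is NP-hard to distinguish $B\le1$ from $B>\rho(n)$.*

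*Proof.* Take the maze of Theorem 4.1(b) and the ranks $\pi_1,\pi_2$ of Lemma 4.6. List the cells in order of $\pi_1$ and record their $\pi_2$ values. The increasing subsequences of this permutation are exactly the chains of the grid.

Delete the entries of walls. Replace the entry of each open cell by a decreasing block of $K$ entries, consecutive in both position and value. Put $T=L-1$. An increasing subsequence uses at most one entry from each cell. If it has length $L$, its cells form a wall-free source-to-sink path.

If $\varphi$ is satisfiable, remove a blocking chain of gates. The remainder has no increasing subsequence of length $L$. Group its entries by the length of the longest increasing subsequence ending there. This gives at most $T$ decreasing subsequences.

If $\varphi$ is unsatisfiable, remove any $K-1$ increasing subsequences. Every open cell retains an entry. The removed gates contain no antichain of size $K$, so they are not blocking. An increasing subsequence of length $L$ therefore survives, and $T$ decreasing subsequences cannot cover it. Hence $B\ge K>\rho(n)$. ∎
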